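# The Cost of the Second Tile: Memory Bounds for Mining Top-K Largest Tiles in a Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tile is a closed itemset, and its area is its size times its frequency. Lam et al. asked for the $k$ tiles of largest area in a sliding window of $w$ transactions over $d$ items. We bound the worst-case memory this takes when the reported areas may fall short by a factor $\alpha$ and running time is unrestricted. For $k=1$, sampling achieves any constant $\alpha>1$ with $\mathrm{poly}(d,\log w)$ bits. For $k=2$, we prove that every randomized algorithm needs $\Omega(d\cdot\min\{w,2^{cd/\alpha^2}\})$ bits whenever $\alpha\le c\sqrt{\min\{d,w\}}$, for a constant $c>0$. We give an algorithm whose exponent matches our lower bounds up to a factor $O(\log\alpha)$ on long windows, for $\alpha\ge20$. For fixed $k\ge2$, it follows that $\mathrm{poly}(d,\log w)$ bits suffice exactly when $\alpha=\Omega(\sqrt d)$. We also show that a tile which dominates the $k$-th tile by a constant factor for $w$ consecutive windows can be found exactly in polynomial memory. For $k\ge3$ and constant $\eta>0$, domination for $(1-\eta)w$ windows is not enough.

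## 1 Introduction

A stream mining algorithm replaces the recent data by a summary from which the interesting patterns can be recovered. When interest is measured by frequency, a random sample is a good summary, and its size hardly depends on the length of the window.

Lam, Pei, Prado, Jeudy and Fromont [12] introduced the problem of mining the top-$k$ largest tiles in a sliding window. They gave an exact algorithm, cTile, and observed that its summary becomes large on long windows. Their second algorithm, aTile, prunes more aggressively and has two guarantees. One concerns i.i.d. streams. The other concerns *long lasting* tiles, whose area exceeds twice that of the $k$-th tile in $w$ consecutive windows. Neither guarantee bounds the size of the summary.

In this paper we ask how small any summary can be. Area is a weighted frequency, so one may expect sampling to work, and for $k=1$ it does. But tiles are closed itemsets, and a single transaction can make an itemset closed long before that itemset becomes frequent. In Section 5 we use this to construct streams on which approximating the two largest tiles within a factor $\alpha$ takes $\Omega(wd)$ bits, for all $w$ from a constant times $\alpha^2$ up to $2^{cd/\alpha^2}$. This is the size of the raw window. A second construction forces $d^{\Omega(\log k)}$ bits for any approximation factor, if $k\le d/8$ and the window is long enough.

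Section 4 gives an algorithm which nearly meets both bounds. For large $d$, $2\le k\le d/8$, $20\le\alpha\le d$ and $w\ge2^d$, the optimal number of bits lies between

$$2^{\Omega(d/\alpha^2+\log k\,\log d)}\qquad\text{and}\qquad 2^{O((d/\alpha^2)\log\alpha+\log k\,\log d)}\log^{O(1)}w .$$

Finally, we determine how far the guarantee for long lasting tiles can be improved in polynomial memory. The factor 2 can be lowered to $1+\varepsilon$, but the lifetime $w$ cannot be lowered by a constant fraction.

Our algorithms take exponential time. Their purpose is to show that the memory lower bounds are close to optimal.

## 2 Related Works

Tiles were introduced in [8]. Closed frequent itemsets in a sliding window are maintained exactly in [5], while [17] saves memory by relaxing closedness. Liberty et al. [13] prove that sampling is an essentially optimal sketch for itemset frequencies. Garg et al. [7] prove an $\tilde\Omega(n^2/(p\alpha^3))$ bound for $\alpha$-approximating the largest balanced biclique in $p$ passes over a vertex stream. These bounds are polynomial and do not involve closedness. We know of no earlier superpolynomial memory bound for approximate top-$k$ tiles.

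The closest techniques come from geometric streaming. Agarwal and Sharathkumar [1] obtain lower bounds by hiding data in exponentially many nearly orthogonal vectors. Woodruff and Yasuda [16] show that preserving maximum inner products with $n$ vectors needs either $\Omega(n)$ bits or distortion $\Omega(\sqrt{d/\log n})$. Our first construction adapts this idea to tiles, using the superimposed codes of [11].

The authors of [16] also achieve distortion $O(\sqrt{d\log n})$ when nothing expires. The merge-and-reduce method for sliding windows [2] multiplies the distortions of its levels, so it does not preserve such a bound. For set intersections, Section 4.2 achieves distortion $O(\sqrt d)$ in a sliding window. Its separation of small and large sets follows the bounds for cover-free families [6,15], where the same logarithmic gap in the exponent appears. Its checkpoints are inspired by smooth histograms [3], and we count them by a variant of the one-way lower bound for Greater-Than [14].

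The dependence on $k$ relies on Gilmer's entropy inequality for union-closed families [10], applied to a nearly closed family as in [4]. Sampling a window at geometric rates is standard [9].

## 3 Problem Definition

Let $\Sigma$ be a set of $d\ge2$ items and let $T_1,T_2,\dots\subseteq\Sigma$ be a stream. For $w\ge2$, the window $W_t$ consists of $T_{t-w+1},\dots,T_t$, with empty transactions before time 1. The frequency $f_t(I)$ is the number of transactions of $W_t$ containing $I$, and the area is $A_t(I)=|I|f_t(I)$.

A *tile* is a nonempty intersection of one or more transactions of $W_t$. Equivalently, it is a nonempty closed itemset of positive frequency. We write $\theta_i(t)$ for the area of the $i$-th largest tile, or $0$ if there are fewer than $i$ tiles. We omit $t$ when it is clear, and $\log$ has base 2.

*Example 1 (The second tile).* Consider a window containing $\{1,2,3,6\}$, then $\{4,6,7\}$, then six copies of $\{1,2,3,4,5\}$. The three largest tiles are $\{1,2,3,4,5\}$, $\{1,2,3\}$ and $\{4\}$, with areas 30, 21 and 7. The second is a tile only because of the first transaction.

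**Definition 1 (Approximate Stream Tiling).** *Given $k$, $w$ and $\alpha\ge1$, report at time $t$ distinct tiles $C_1,\dots,C_k$ of $W_t$ (all tiles, if there are fewer) with $A_t(C_i)\ge\theta_i(t)/\alpha$ for every $i$. For each fixed stream and time, the answer must be correct with probability at least $2/3$.*

The case $\alpha=1$ is the problem of [12]. The *memory* is the number of bits kept between transactions. Answers are computed from these bits.

## 4 Algorithms

A *pool* is a set of transactions of the current window. A *pool tile* is a nonempty intersection of one or more of them, so every pool tile is a tile. Our algorithms keep a pool and report its tiles of largest estimated area.

### 4.1 Estimating Areas

Fix a precision $0<\varepsilon\le1$. Let $\gamma=\varepsilon/6$ and $B=\lceil20\gamma^{-2}(d+\ln w)\rceil$. At each level $h=0,\dots,\lceil\log w\rceil$, we draw every nonempty transaction independently with probability $2^{-h}$. The level lists the $4kd^2B$ most recently drawn distinct itemsets. Each listed itemset carries its latest drawing times since it entered the list, at most $4B$ of them. Expired entries are removed. We call this structure the *sample*. It uses $\mathrm{poly}(d,k,1/\varepsilon,\log w)$ bits.

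Let $n_h(I)$ count the window transactions drawn at level $h$ that contain $I$. Level $h$ is *readable* for $I$ if $n_h(I)<4B$ and fewer than $4kd^2B$ distinct itemsets were drawn at that level within the window. Under the second condition, no itemset is evicted after a draw inside the window. The list therefore tells us whether the level is readable, and in that case it gives $n_h(I)$.

We set $\hat A(I)=2^hn_h(I)|I|$ for the lowest readable level $h$, and $\hat A(I)=0$ if there is none.

**Lemma 1.** *At any fixed time, with probability at least $1-1/(100w)$, the following hold for all nonempty $I$.*

*(a) $|\hat A(I)-A(I)|\le\varepsilon\max\{A(I),\theta_k\}$.*

*(b) Suppose $A(I)\ge\theta_k$ and $A(I)>0$. Every pool that includes the sample has a transaction containing $I$, and the intersection $U$ of all its transactions containing $I$ satisfies $f(U)\ge(1-\varepsilon)f(I)$.*

*Proof.* Fix $k-1$ largest tiles (all tiles, if there are fewer) and call them *leading*. Call a window transaction *ordinary* if it is nonempty and not equal to a leading tile.

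For an ordinary $T$, let $C$ be maximal among $\emptyset$ and the leading tiles contained in $T$, and take $x\in T\setminus C$. The closure of $C\cup\{x\}$ lies in $T$, so it is not leading and its frequency is at most $\theta_k$. There are at most $kd$ pairs $(C,x)$. Hence there are at most $kd\theta_k$ ordinary transactions.

Consider all counts $n_h(X)$, together with the number of ordinary transactions drawn at each level. By Bernstein's inequality, a count of mean $\mu$ deviates by more than $\gamma(\mu+B)$ with probability at most $2e^{-3\gamma^2B/8}$. There are at most $2^d(\log w+2)$ counts. With the stated probability, none deviates that much.

Let $F=\max\{f(I),\theta_k/d\}\le w$, and let $h^*$ be the lowest level with $2^{h^*}B\ge F$. Then $n_{h^*}(I)\le2B$, and at most $2kd^2B$ ordinary transactions are drawn at level $h^*$. So this level is readable. The level $h$ used for $I$ is thus either $0$, where counts are exact, or satisfies $2^hB<2F$. In both cases every nonempty $X$ satisfies

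$$|2^hn_h(X)-f(X)|\le\gamma f(X)+2\gamma F.\tag{1}$$

Taking $X=I$ proves (a).

In case (b) we have $F=f(I)$, so $2^hn_h(I)\ge(1-3\gamma)f(I)>0$. The transactions counted by $n_h(I)$ all appear in the pool, hence $n_h(U)=n_h(I)$. Taking $X=U$ in (1) gives $(1+\gamma)f(U)\ge(1-5\gamma)f(I)$, which proves (b). ∎

For $k=1$, the sample alone is enough. By Lemma 1, its tile of largest estimated area has true area at least $(1-3\varepsilon)\theta_1$.

### 4.2 Cover Summary

The sample misses rare transactions such as the first one in Example 1. We now keep a deterministic summary that offers a substitute for each of them. Fix an integer $1\le j\le d$ and put

$$\lambda=\sqrt{dj},\qquad\beta=10\sqrt{d/j}=10d/\lambda=10\lambda/j .$$

The summary has two parts. A *table* stores the latest transaction containing each nonempty itemset of size at most $j$. A list of *checkpoints*, ordered by time, divides the stream into segments. The segment of a checkpoint starts at its time and ends just before the next checkpoint.

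A checkpoint $a$ stores two sets of transactions: a set $R_a$, whose union we denote by $Z_a$, and a *guard*. A *witness* for checkpoint $i$ is an itemset $I$ with $|I|\ge10\lambda$ such that

$$|I\setminus Z_a|\le|I|/10\ \text{ for all }a<i,\qquad|I\cap Z_a|\le|I|/10\ \text{ for all }a>i .$$

**Algorithm 1** Updating the cover summary with a transaction $T$

1. Store $T$ in the table under each of its nonempty subsets of size at most $j$.
2. Append a checkpoint with $R=\emptyset$ and guard $\{T\}$.
3. For every checkpoint $a$ with $|T\setminus Z_a|>\lambda$, add $T$ to $R_a$.
4. While some checkpoint $i$, neither first nor last, has no witness: replace the guard of its predecessor by a copy of $\bigcup_{a>i}R_a$, and delete $i$.

Each addition in line 3 enlarges $Z_a$ by more than $\lambda$ items, so $|R_a|<d/\lambda\le\sqrt d$. Stored transactions carry their ages, capped at $w$.

**Lemma 2.** *For every processed transaction $T$ and nonempty $I\subseteq T$, the summary holds a transaction $T'$, at least as recent as $T$, with $|T'\cap I|\ge|I|/\beta$.*

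*Proof.* If $|I|<10\lambda$, look up a subset of $I$ of size $\min\{|I|,j\}\ge|I|/\beta$ in the table.

If $|I|\ge10\lambda$, we show that the guard of the segment containing $T$ always holds a suitable $T'$. This is clear for a segment created in line 2. Segments and guards change afterwards only in line 4.

So suppose $i$ is deleted and $T$ lies in the merged segment. Every checkpoint $a<i$ has processed $T$ in line 3, so $|I\setminus Z_a|\le\lambda\le|I|/10$. Since $I$ is not a witness, some $a>i$ has $|I\cap Z_a|>|I|/10$. One of the fewer than $d/\lambda$ members of $R_a$ then meets $I$ in at least $|I|/\beta$ items. This member is more recent than $T$ and belongs to the new guard. ∎

The proof justifies a new guard without using the old one. This is why repeated merging does not compound the loss $\beta$.

**Lemma 3.** *After each update there are at most $\max\{2,d/25\}$ checkpoints. The summary holds at most $(ed/j)^j+O(d^{5/2})$ transactions.*

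*Proof.* Suppose there are $n\ge3$ checkpoints. Let $D$ be largest with $2^{D+1}-1\le n-2$, so that $n\le2^{D+2}$. Arrange $2^{D+1}-1$ interior checkpoints as a complete binary search tree, ordered by time. Every leaf $i$ has a witness $I_i$.

Say that an item $x$ points right at an internal node $a$ if $x\in Z_a$, and left otherwise. Let $p_i(x)$ count the ancestors of leaf $i$ at which $x$ points away from $i$. For every $x$,

$$\sum_{\text{leaves }i}8^{-p_i(x)}=(9/8)^D .$$

By the definition of a witness, the average of $p_i$ over $I_i$ is at most $D/10$. By convexity, $\sum_{x\in I_i}8^{-p_i(x)}\ge10\lambda\cdot8^{-D/10}$. Summing over the leaves gives

$$2^D\cdot10\lambda\cdot8^{-D/10}\le d\,(9/8)^D .$$

Since $2\cdot8^{-1/10}\cdot8/9>\sqrt2$, we get $2^{D/2}\le d/(10\lambda)\le\sqrt d/10$. Thus $n\le d/25$.

Each guard is a union of $O(d)$ sets $R_a$, so the checkpoints hold $O(d^{5/2})$ transactions in total. The table has at most $(ed/j)^j$ entries. ∎

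### 4.3 Approximation Algorithm

Substitutes for different tiles may coincide, whereas we must report $k$ distinct tiles. We handle this by running the cover summary on several substreams.

Let $k\ge2$ and $r=\lceil73\log k\rceil$. For each itemset $G$ with $|G|\le r$ and each item $u$, the algorithm **pTile** runs a cover summary on the transactions that contain $G$ and omit $u$. It also keeps a sample of precision $\varepsilon=1/(12\beta)$. Its pool consists of all unexpired transactions in these structures. It reports the $k$ pool tiles of largest estimated area, in decreasing order.

The analysis uses the following inequality, where $H$ denotes entropy.

**Proposition 1 (Gilmer [10, Theorem 1]).** *Let $X,Y$ be independent, identically distributed subsets of a finite set, with $\Pr(x\in X)\le0.01$ for all $x$. Then $H(X\cup Y)\ge1.26\,H(X)$.*

**Lemma 4.** *Let $\mathcal D$ be a family of fewer than $k$ nonempty subsets of $C$. Suppose that fewer than $k$ sets of size at most $|C|/2$ are unions of members of $\mathcal D$, counting the empty union. Then some $G\subseteq C$ with $|G|\le r$ meets every member of $\mathcal D$.*

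*Proof.* In any nonempty family of subsets of $C$ larger than $|C|/2$, some item belongs to more than half of the members. Hence $\log k+1$ items suffice to meet all such members of $\mathcal D$.

Let $\mathcal U$ be the family of unions of size at most $|C|/2$. It contains $\emptyset$ and the remaining members of $\mathcal D$. The union of two members of $\mathcal U$ is in $\mathcal U$ whenever its size is at most $|C|/2$. We claim that if $|\mathcal U|\ge2$, some item belongs to at least $1/100$ of the members.

This is clear if $|\mathcal U|\le100$. Otherwise suppose it fails, and draw $X,Y$ independently and uniformly from $\mathcal U$. By Markov's inequality, $|X\cup Y|>|C|/2$ with probability at most $0.04$. On this event $X\cup Y$ takes at most $|\mathcal U|^2$ values, and outside it at most $|\mathcal U|$ values. Hence

$$H(X\cup Y)\le1+1.04\log|\mathcal U|<1.26\log|\mathcal U|,$$

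contradicting Proposition 1.

Add the item given by the claim to $G$, and remove the members containing it from $\mathcal U$. This preserves the closure property, so we may repeat. After at most $\lceil100\ln k\rceil$ steps only $\emptyset$ remains. In total $|G|\le\log k+100\ln k+2\le r$. ∎

**Lemma 5.** *Let $C$ be a tile and let $U\supseteq C$ be a pool tile of pTile. Either $C$ is a pool tile, or $U$ contains $k$ distinct pool tiles of size at least $|C|/\beta$.*

*Proof.* Call a pool tile *wide* if it lies in $U$ and has size at least $|C|/\beta$. Suppose there are fewer than $k$ wide tiles, and let

$$\mathcal D=\{C\setminus F:\ F\text{ is wide and }F\not\supseteq C\}.$$

A union of members of $\mathcal D$ has the form $C\setminus F'$, where $F'$ is an intersection of wide tiles. For the empty union, take $F'=U$. If the union has size at most $|C|/2$, then $|F'|\ge|C|/2$, so $F'$ is wide. There are thus fewer than $k$ such unions. Lemma 4 gives $G\subseteq C$ with $|G|\le r$ such that every wide tile containing $G$ contains $C$.

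Let $u\in U\setminus C$. As $C$ is a tile, some window transaction contains $C$ and omits $u$. It belongs to the substream of $(G,u)$. By Lemma 2, the pool has a transaction $T'$ of this substream with $|T'\cap C|\ge|C|/\beta$.

Now $T'\cap U$ is wide and contains $G$, so it contains $C$. It also omits $u$. Intersecting $U$ with these transactions for all $u\in U\setminus C$ shows that $C$ is a pool tile. ∎

**Theorem 1.** *For $k\ge2$, pTile solves approximate stream tiling with $\alpha=20\sqrt{d/j}$ using $(ed/j)^jd^{O(\log k)}\log^{O(1)}w$ bits. Consequently every $\alpha\ge20$ is achieved with*

$$2^{O((d/\alpha^2)\log\alpha+\log k\,\log d)}\log^{O(1)}w\ \text{ bits.}$$

*Proof.* Assume the event of Lemma 1, and fix $i\le k$ with $\theta_i>0$. For each of the $i$ largest tiles $C$, Lemma 1(b) gives a pool tile $U\supseteq C$ with $f(U)\ge(1-\varepsilon)f(C)$. Subsets of $U$ have frequency at least $f(U)$. By Lemma 5, either all these $i$ tiles are pool tiles, or there are $k$ pool tiles of area at least $(1-\varepsilon)\theta_i/\beta$. In both cases at least $i$ pool tiles reach that area.

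Apply Lemma 1(a) to these tiles and to the $i$-th reported tile $C_i$. Since $\theta_k\le\theta_i$,

$$A(C_i)\ge\frac{(1-\varepsilon)^2/\beta-2\varepsilon}{1+\varepsilon}\,\theta_i\ge\frac{\theta_i}{2\beta}.$$

There are at most $d(d+1)^r$ substreams, so Lemma 3 gives the memory bound. For the last statement take $j=\lceil400d/\alpha^2\rceil$. ∎

## 5 Theoretical Analysis

We now prove lower bounds for all algorithms, whether or not they store transactions or candidates. Throughout, $c>0$ is a sufficiently small absolute constant.

### 5.1 Lower Bound in Terms of the Approximation Factor

Fix $0<\eta\le1/2$ and $2\le k\le\min\{d,\eta w\}/4$. A *key family* consists of sets $K_1,\dots,K_N$ of size $\ell$, drawn from at most $d/4$ items, such that any two share fewer than $b$ items and

$$b\ge10,\qquad\ell\ge8\alpha b,\qquad N\le\eta w/4,\qquad\eta w\ell>4\alpha d.\tag{2}$$

**Lemma 6.** *If $1\le\alpha\le c\sqrt{\min\{d,\eta w\}}$, there is a key family with $N=\Omega(\min\{\eta w,2^{cd/\alpha^2}\})$. If also $\eta w\ge d$, there is one with $N=\Omega(\min\{\eta w,d^{c\sqrt d/\alpha}\})$.*

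*Proof.* Let $n=\lfloor d/4\rfloor$. Keys will be graphs of functions from $[\ell]$ to $[q]$, where $\ell q\le n$.

First take $q=\lceil32\alpha\rceil$, $\ell=\lfloor n/q\rfloor$ and $b=\lceil2\ell/q\rceil$. By the Chernoff bound, a random function agrees with a fixed one in at least $b$ places with probability at most $e^{-\ell/(3q)}$. A greedy choice therefore yields $e^{\ell/(3q)}=2^{\Omega(d/\alpha^2)}$ keys. For small $c$ we have $\ell\ge5q$, which gives $b\ge10$ and $8\alpha b\le\ell/2+q/4\le\ell$. The last condition in (2) follows from $\ell=\Theta(d/\alpha)$ and $\eta w\ge\alpha^2/c^2$.

Second, take a prime $q\in[\sqrt n/2,\sqrt n]$, $\ell=q$ and $b=\lfloor q/(8\alpha)\rfloor$. Use the $q^b$ polynomials of degree less than $b$ over $\mathbb F_q$. For small $c$ we have $b\ge10$, and $\eta w\ell\ge dq>4\alpha d$.

In both cases keep at most $\lfloor\eta w/4\rfloor$ keys. ∎

**The hard stream.** Outside the key items, choose items $y_1,\dots,y_{k-1}$ and a disjoint set $P$ made of $\lfloor d/(2b)\rfloor$ blocks of size $b$. Since $b\le d/32$, we have $d/4\le|P|\le d/2$.

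Let $X_1,\dots,X_N$ be independent uniform subsets of $P$. The stream starts with $T_s=K_s\cup X_s$ for $s=1,\dots,N$. Independently, choose a uniform index $i\le N$ and a uniform block $Q$, and set

$$I_h=K_i\cup Q\cup\{y_1,\dots,y_h\}\qquad(1\le h\le k-1).$$

The stream continues with $I_1,\dots,I_{k-2}$ and then repeats $I=I_{k-1}$ until time $w$. Let

$$J=T_i\cap I=K_i\cup(X_i\cap Q).$$

A window $W_t$ with $t\le w$ is *critical* if it contains $m\ge\eta w/2$ copies of $I$. Since $N+k\le\eta w/2$, at least $(1-\eta)w$ consecutive windows are critical.

**Lemma 7.** *With probability at least $127/128$, the following holds in every critical window. The $k$ itemsets $I_1,\dots,I_{k-1},J$ are tiles of area at least $m\ell$, and every other tile has area less than $m\ell/\alpha$.*

*Proof.* Consider the $N\times|P|$ incidence matrix of the sets $X_s$. By a union bound over its $2^{N+|P|}$ submatrices, with probability at least $127/128$ it has no all-ones submatrix with $N+|P|+7$ or more entries. Assume this event.

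The listed itemsets are tiles, contain $K_i$ and lie in $I$. So their areas are at least $m\ell$.

Any other tile contained in $I$ lies in $T_s\cap I$ for some $s\le N$ with $s\ne i$. It therefore has fewer than $2b$ items. The window has at most $2m$ nonempty transactions, so its area is less than $4mb$.

A tile not contained in $I$ occurs only in $T_1,\dots,T_N$. If it occurs once, its area is at most $d$. Otherwise it has at most $b-1$ key items, and its area is at most $N(b-1)+N+|P|+7\le mb+d$.

Finally, (2) gives $4mb\le m\ell/(2\alpha)$ and $d<m\ell/(2\alpha)$. ∎

**Lemma 8.** *Let $M$ be the memory of an algorithm after $T_N$. Suppose that from $M$, $i$, $Q$ and the algorithm's coins one can list at most $2^{b/4}$ itemsets that include $J$ with probability at least $0.65$. Then the memory has at least $Nd/14$ bits.*

*Proof.* Fix the coins so that the success probability remains at least $0.65$. Let $p_{i,Q}$ be the success probability for a given pair $(i,Q)$. Since $J$ determines $X_i\cap Q$, conditioning on whether the list succeeds gives

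$$H(X_i\cap Q\mid M)\le1+b/4+(1-p_{i,Q})\,b .$$

The right side averages at most $0.7b$ over the pairs, because $b\ge10$. By subadditivity, $H(X_1,\dots,X_N\mid M)\le0.7N|P|$. Hence $H(M)\ge0.3N|P|\ge Nd/14$. ∎

**Theorem 2.** *Let $2\le k\le\min\{d,w\}/8$ and $1\le\alpha\le c\sqrt{\min\{d,w\}}$. Every algorithm for approximate stream tiling needs*

$$\Omega\big(d\cdot\min\{w,\ 2^{cd/\alpha^2}\}\big)\ \text{ bits.}$$

*If $w\ge2d$, it also needs $\Omega(d\cdot\min\{w,d^{c\sqrt d/\alpha}\})$ bits.*

*Proof.* Take $\eta=1/2$, halving $c$ so that Lemma 6 applies. On the event of Lemma 7, every tile in a correct answer at time $w$ has area at least $\theta_k/\alpha\ge m\ell/\alpha$. The answer is therefore $\{I_1,\dots,I_{k-1},J\}$, and $J$ is its only member omitting $y_1$.

The rest of the stream after $T_N$ is determined by $(i,Q)$. Running the algorithm from $M$ thus yields $J$ with probability at least $\frac23\cdot\frac{127}{128}>0.65$. Apply Lemmas 6 and 8. ∎

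In the hard stream, the $k$-th tile is more than $\alpha$ times larger than the next one. A large gap in area therefore does not make the problem easy.

### 5.2 Lower Bound in Terms of k

The next theorem shows that the factor $d^{O(\log k)}$ in Theorem 1 is necessary, however large $\alpha$ is.

**Theorem 3.** *Let $3\le k\le d/8$, $g=\lfloor\log(k-1)\rfloor$, $\alpha\ge1$ and $w\ge4\alpha(g+1)d^g$. Every algorithm for approximate stream tiling needs $\Omega\big(\binom{\lfloor d/2\rfloor}{g}\big)$ bits.*

*Proof.* Take a set $V$ of $\lfloor d/2\rfloor$ items and further items $o,y_1,\dots,y_{k-2^g}$. Give each $g$-subset of $V$ an independent uniform bit. The stream starts with $\{o\}\cup S$ for every $S\subseteq V$ with $|S|<g$. For each $g$-subset $S$, it then has $\{o\}\cup S$ if the bit of $S$ is 1, and an empty transaction otherwise. This prefix has length at most $d^g$.

To read the bit of a $g$-subset $S$, append $\{o\}\cup S\cup\{y_1,\dots,y_h\}$ for $h=1,\dots,k-2^g$. Repeat the last of these, $I$, until time $w$. It occurs at least $w/2$ times.

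The tiles contained in $I$ are:

- the $k-2^g$ appended itemsets;
- the $2^g-1$ itemsets $\{o\}\cup S'$ with $S'\subsetneq S$;
- the itemset $\{o\}\cup S$, exactly when the bit of $S$ is 1.

Each has area at least $w/2$. Every other tile occurs only in the prefix and has area at most $(g+1)d^g<w/(2\alpha)$. So a correct answer contains $\{o\}\cup S$ exactly when the bit is 1.

Each bit can thus be recovered with probability at least $2/3$ from the memory after the prefix. Fano's inequality and subadditivity of entropy give the bound. ∎

**Corollary 1.** *Let $d$ be sufficiently large.*

*(a) For $2\le k\le d/8$, $20\le\alpha\le d$ and $w\ge2^d$, the optimal memory is at least $2^{\Omega(d/\alpha^2+\log k\log d)}$ and at most the bound of Theorem 1.*

*(b) For fixed $k\ge2$, a factor $\alpha(d)$ is achievable for all $w$ with $\mathrm{poly}(d,\log w)$ bits if and only if $\alpha(d)=\Omega(\sqrt d)$.*

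*Proof.* A window that repeats one nonempty transaction has that transaction as its only tile, so $\Omega(d)$ bits are always needed. For (a), take the largest of this bound and those of Theorems 2 and 3. Where Theorem 2 does not apply, $d/\alpha^2=O(1)$.

For (b), sufficiency follows from Theorem 1. Suppose $\alpha(d)/\sqrt d\to0$ along a subsequence, and take $w=\lceil d^h\rceil$ with $h=\min\{c\sqrt d/\alpha,\log d\}$. The second bound of Theorem 2 is then $d^{\omega(1)}$, while $\log w=O(\log^2d)$. ∎

### 5.3 Long Lasting Tiles

Theorem 4 of [12] shows that aTile retains an itemset, or a superset of it, if its area exceeds $2\theta_k$ in $w$ consecutive windows. We first show that any factor above 1 is enough to recover the tile itself in small memory.

Fix $0<\varepsilon\le1$. The algorithm **lTile** keeps a sample of precision $\delta=\varepsilon/10$. Its pool at time $t$ consists of the sample, $T_t$, and the unexpired transactions retained at time $t-1$. It reports the $k$ pool tiles of largest estimated area. For each reported tile $C$ and each item $x\notin C$, it retains the latest pool transaction that contains $C$ and omits $x$. It retains at most $kd$ transactions, so its memory is $\mathrm{poly}(d,k,1/\varepsilon,\log w)$ bits.

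**Theorem 4.** *Fix a stream and a time $z$. With probability at least $0.99$, lTile reports at time $z+w-1$ every tile $J$ of $W_{z+w-1}$ such that $A_t(J)>(1+\varepsilon)\theta_k(t)$ for all $z\le t<z+w$.*

*Proof.* With probability at least $0.99$, the event of Lemma 1 holds at all these $w$ times. Let $U_t$ be the intersection of the pool transactions containing $J$ at time $t$. Then $A_t(U_t)\ge(1-\delta)A_t(J)\ge\theta_k(t)$, and so

$$\hat A(U_t)\ge(1-\delta)^2A_t(J)>(1+\delta)\theta_k(t).$$

Every tile outside the $k-1$ largest has estimated area at most $(1+\delta)\theta_k(t)$. Hence $U_t$ is reported at each of these times.

Let $x\notin J$. As $J$ is a tile of $W_{z+w-1}$, some $T_s$ with $z\le s<z+w$ contains $J$ and omits $x$. We claim that for $s\le t<z+w$, the pool has a transaction of time at least $s$ that contains $J$ and omits $x$.

This holds for $t=s$. If it holds at time $t$, that transaction contains $U_t$, and $x\notin U_t$. The transaction retained for $(U_t,x)$ is therefore at least as recent, contains $J$ and omits $x$. It does not expire before time $z+w$, which proves the claim.

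Thus $U_{z+w-1}$ omits every $x\notin J$, and so equals $J$. ∎

The lifetime cannot be shortened by a constant fraction, even if the factor 2 is replaced by a much larger one.

**Theorem 5.** *Let $k\ge3$, $0<\eta\le1/2$ and $1\le\alpha\le c\sqrt{\min\{d,\eta w\}}$. Suppose an algorithm has the following guarantee. Whenever an itemset $J$ is a tile of area above $\alpha\theta_k$ in at least $(1-\eta)w$ consecutive windows, then with probability at least $2/3$, during those windows, it reports only tiles and reports $J$ at least once. Then it needs $\Omega(d\cdot\min\{\eta w,2^{cd/\alpha^2}\})$ bits.*

*Proof.* Use the hard stream of Section 5.1, built for two tiles. On the event of Lemma 7, $J$ is a tile of area above $\alpha\theta_3\ge\alpha\theta_k$ in every critical window. It is also the only tile $C$ with $K_i\subseteq C\subsetneq I$. So it can be identified among the reported itemsets with probability above $0.65$. Apply Lemmas 6 and 8. ∎

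## 6 Conclusions and Future Works

In the worst case, closedness makes stream tiling expensive as soon as a second tile is requested. For fixed $k\ge2$, no summary of $\mathrm{poly}(d,\log w)$ bits achieves a factor $o(\sqrt d)$, and a factor $O(\sqrt d)$ is attainable. Tiles that dominate for a full window length can still be found exactly in polynomial memory, and for $k\ge3$ no fixed fraction of that length is enough.

Three questions remain. Our exponents differ by a factor $O(\log\alpha)$. The stream behind Theorem 2 uses long transactions, so smaller bounds may hold for short ones such as search queries. Finally, we have not optimized running time, and it would be useful to know on which streams the pool tiles can be searched quickly.
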